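# The Worst Case of the Polyhedral Approximation of the Max-Cut Problem

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Poljak showed that the polyhedral upper bound $\sigma(G)$ can exceed both the max-cut $mc(G)$ and the eigenvalue upper bound $\varphi(G)$ by a factor arbitrarily close to 2. We determine how close this factor can be for a given number of vertices. Over nonnegatively weighted graphs with at most $n$ vertices, the worst values of $\sigma/mc$ and of $\sigma/\varphi$ are both

$$2-(2+o(1))\frac{\ln\ln n}{\ln n}.$$

We also show that the cut guaranteed by a large value of $\sigma$ has a sharp threshold in the number of vertices.

To reach the constant 2 with graphs of large girth, one would need graphs that asymptotically meet the Moore bound. Instead, we use Ramanujan complexes to construct $k$-regular graphs whose *odd* girth is almost $2\log_k n$ and whose nontrivial eigenvalues are $O(\sqrt k\log^2k)$. As a further consequence, the Alon–Kahale bound on the theta function of graphs without short odd cycles is tight up to the square of its own logarithm, uniformly in the odd girth.

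## 1. The max-cut problem and two upper bounds

Throughout, a *weighted graph* is a graph $G=(V,E)$ with nonnegative edge weights $w_e$ of positive sum $w(E)$. An unweighted graph has all weights equal to one. The largest weight of a cut is denoted by $mc(G)$. A random bipartition shows that $mc(G)\ge\frac12w(E)$.

Let $Q(G)\subset\mathbb R^E$ be the polytope given by

$$0\le x_e\le1\quad(e\in E),\qquad \sum_{e\in C}x_e\le|C|-1\quad(C\text{ an odd cycle}).\tag{1}$$

The *polyhedral bound* is $\sigma(G)=\max\{wx\mid x\in Q(G)\}$. Poljak [20] proved that the metric polytope gives the same value. The *eigenvalue bound* of Delorme and Poljak [8] is

$$\varphi(G)=\min\frac{|V|}4\lambda_{\max}\bigl(L(G)+\operatorname{diag}(u)\bigr),$$

where $L(G)$ is the Laplacian matrix and $u$ ranges over the vectors with zero sum. Both bounds are at least $mc(G)$. If all weighted degrees equal $k$, and the weighted adjacency matrix has no eigenvalue below $-\mu$, then the choice $u=0$ gives

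$$mc(G)\le\varphi(G)\le\frac12\Bigl(1+\frac\mu k\Bigr)w(E).\tag{2}$$

If $G$ has no odd cycle shorter than $\ell$, then the constant vector $x_e=1-1/\ell$ satisfies (1), and so

$$\sigma(G)\ge\Bigl(1-\frac1\ell\Bigr)w(E).\tag{3}$$

Let $\rho(n)$ and $\rho^*(n)$ denote the suprema of $\sigma(G)/mc(G)$ and of $\sigma(G)/\varphi(G)$ over weighted graphs with at most $n$ vertices. Clearly $\rho^*(n)\le\rho(n)\le2$. Our starting point is the following result, obtained by applying (2) and (3) to Ramanujan graphs.

**Theorem 1.** ([20]) *Both $\rho(n)$ and $\rho^*(n)$ tend to 2.* ∎

Let us recall some later work. Poljak and Tuza [21] showed that $\sigma/mc$ tends to 2 also on suitably sparse random graphs. The factor 2 persists under many rounds of the Sherali–Adams hierarchy ([9], [7]). As for the rate of convergence, two kinds of graphs are available for use in (2) and (3).

- *Graphs of large girth.* Graphs of degree $k\approx\ln^2n$ with $\mu=O(\sqrt k)$ and girth $c\log_kn$ give $2-\rho^*(n)\le(4/c+o(1))\ln\ln n/\ln n$. Random constructions have $c=1$. Bipartite graphs are known with $c=4/3$ ([16]) and, very recently, with $c=8/5$ ([3]). Even a non-bipartite counterpart of the latter would give only the constant $5/2$. The Moore bound is $c\le2$.
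- *Graphs of large odd girth.* Alon [1] and Alon and Kahale [2] constructed graphs of any fixed odd girth for which $\mu/k$ is optimal up to a constant factor. In the versions known to us, this factor grows as a power of the odd girth. We need odd girth about $\ln n/\ln\ln n$, where such a loss changes the leading constant.

Our main result is that the correct constant is 2.

**Theorem 2.** *As $n\to\infty$, we have*

$$2-\frac{2\ln\ln n+4\ln\ln\ln n+O(1)}{\ln n}\le\rho^*(n)\le\rho(n)\le2-\frac{2\ln\ln n-4\ln\ln\ln n-O(1)}{\ln n}.$$

*The lower bound holds already for unweighted Cayley graphs.*

Thus the smallest graph with $\sigma(G)/mc(G)\ge2(1-\varepsilon)$ has $\varepsilon^{-(1+o(1))/\varepsilon}$ vertices.

The same number is a threshold for what a large value of $\sigma$ says about the max-cut. Let $s(n,\varepsilon)$ be the infimum of $mc(G)/w(E)-\frac12$ over weighted graphs with at most $n$ vertices and $\sigma(G)\ge(1-\varepsilon)w(E)$.

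**Theorem 3.** *Let $\varepsilon\to0$ and $N=\varepsilon^{-1/\varepsilon}$.*

*(i) If $0<a<1$ is fixed and $n=\lfloor N^a\rfloor$, then $s(n,\varepsilon)=\varepsilon^{a+o(1)}$.*

*(ii) Uniformly for $n\ge N$, we have $s(n,\varepsilon)=N^{1+o(1)}/n$.*

So the guaranteed gain over a random cut is polynomial in $\varepsilon$ when $n=N^{0.99}$, and less than exponentially small in $1/\varepsilon$ when $n=N^{1.01}$.

In Section 2 we construct large cuts from points of $Q(G)$. In Section 3 we construct the extremal graphs. The only deep result that we use is the Ramanujan property of the complexes of Lubotzky, Samuels and Vishne, quoted as Theorem 7. Theorems 2 and 3 are proved in Section 4.

## 2. A lower bound on the max-cut

For $x\in Q(G)$, we regard $y_e=1-x_e$ as the *length* of the edge $e$. By (1), the lengths are nonnegative and every odd cycle has length at least 1. Hence every closed walk with an odd number of edges has length at least 1.

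Weights that decay exponentially with distance are familiar from random partitions of metric spaces, where estimates like the one below hold with a larger constant in the exponent (see [19]). To get the right constant we turn such weights into Euclidean vectors and use the hyperplane rounding of Goemans and Williamson [10].

**Lemma 4.** *Let $G$ have $m$ vertices, and let $x\in Q(G)$, $0<\eta<\frac12$ and $\beta=\ln(4m)/(1-2\eta)$. Set*

$$F(y)=\frac1{2\pi}\exp(-\beta y)-\frac y\eta.$$

*Then there is a random cut that contains each edge $e$ with probability at least $\frac12+F(y_e)$.*

**Proof.** For $i\in\{0,1\}$, let $d_i(u,z)$ be the least length of a walk from $u$ to $z$ whose number of edges is congruent to $i$ modulo 2. It is $\infty$ if there is no such walk. Define vectors $a_u,\bar a_u\in\mathbb R^{V\times\{0,1\}}$ by

$$a_u(z,i)=\exp(-\beta d_i(u,z)),\qquad\bar a_u(z,i)=a_u(z,1-i).$$

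They are nonnegative, and $\|\bar a_u\|=\|a_u\|\ge a_u(u,0)=1$.

Consider an edge $uv$ of length $y\le\eta$. Extending walks by this edge gives the coordinatewise inequalities $a_u\ge\exp(-\beta y)\bar a_v$ and $\bar a_v\ge\exp(-\beta y)a_u$. Hence

$$\langle a_u,\bar a_v\rangle\ge\exp(-\beta y)\max(\|a_u\|^2,\|a_v\|^2)\ge\exp(-\beta y)\|a_u\|\|a_v\|.\tag{4}$$

Two walks of the same parity from $u$ and from $v$ to $z$ form, together with $uv$, an odd closed walk. Thus $d_i(u,z)+d_i(v,z)\ge1-y$. Summing over the $2m$ coordinates, we get

$$\langle a_u,a_v\rangle\le2m\exp(-\beta(1-2y))\exp(-\beta y)\le\tfrac12\exp(-\beta y).\tag{5}$$

Set $p_u=(a_u-\bar a_u)/(\sqrt2\,\|a_u\|)$. We have $\|p_u\|\le1$, because $\langle a_u,\bar a_u\rangle\ge0$. By (4) and (5),

$$\langle p_u,p_v\rangle=\frac{\langle a_u,a_v\rangle-\langle a_u,\bar a_v\rangle}{\|a_u\|\|a_v\|}\le-\tfrac12\exp(-\beta y).$$

Give each vertex one new coordinate of its own, and use it to make $p_u$ a unit vector. This does not change the inner products of distinct vertices. A uniformly random hyperplane through the origin separates $p_u$ from $p_v$ with probability

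$$\frac12+\frac1\pi\arcsin(-\langle p_u,p_v\rangle)\ge\frac12+\frac1{2\pi}\exp(-\beta y)\ge\frac12+F(y).$$

For an edge of length $y>\eta$ there is nothing to prove, since $\frac12+F(y)<0$. ∎

We combine the lemma with the usual symmetrization argument.

**Theorem 5.** *Let $G$ be a weighted graph with at most $n$ vertices and $\sigma(G)\ge(1-\varepsilon)w(E)$. Let $m$ be an integer with $2\le m\le n$, and let $0<\eta<\frac12$. Then*

$$\frac{mc(G)}{w(E)}\ge\frac12+\frac m{4n}\Delta,\qquad\text{where}\quad\Delta=\frac1{2\pi}(4m)^{-\varepsilon/(1-2\eta)}-\frac\varepsilon\eta.$$

**Proof.** We may assume that $\Delta\ge0$ and, after adding isolated vertices, that $|V|=n$. Let $x\in Q(G)$ be optimal. Partition $V$ uniformly at random into $\lfloor n/m\rfloor$ blocks of size $m$ and the remaining singletons. Two given vertices lie in the same block with probability

$$p=\Bigl\lfloor\frac nm\Bigr\rfloor\frac{m(m-1)}{n(n-1)}\ge\frac m{4n}.$$

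Apply Lemma 4 to the subgraph induced by each block, with the restriction of $x$. Then, independently for each block and each singleton, interchange its two sides with probability $\frac12$. The resulting cut contains $e$ with probability at least $\frac12+pF(y_e)$.

The $w$-weighted mean of the lengths is at most $\varepsilon$, and $F$ is convex and decreasing. By Jensen's inequality, the weighted mean of $F(y_e)$ is at least $F(\varepsilon)=\Delta$. ∎

## 3. Graphs of large odd girth with small eigenvalues

In this section we prove the following theorem. The *nontrivial* eigenvalues of a regular graph are the eigenvalues of its adjacency matrix on the vectors with zero sum.

**Theorem 6.** *Let $q$ be a power of 2, let $r\ge3$ be odd, and set $D=(q^r-1)/(q-1)$. For every integer $\ell\ge3$ there is a simple Cayley graph of degree $k=D(D-1)$ such that*

*(i) it has at most $q^{r\ell}$ vertices,*

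*(ii) it has no odd cycle shorter than $\ell$,*

*(iii) its nontrivial eigenvalues have absolute value at most $\mu=r^2q^{r-1}$.*

Since $k\ge q^{2(r-1)}$, such a graph on $n$ vertices has $\mu\le r^2\sqrt k$ and odd girth at least $(2-2/r)\log_kn$. The point is that $\mu$ does not depend on $\ell$. We will use only the case $q=2$, where

$$\frac\mu k=\frac{r^22^{r-1}}{(2^r-1)(2^r-2)}\le\frac{r^2}{2^r}.\tag{6}$$

The graphs come from the Cartwright–Steger groups [6]. The injectivity radius of Ramanujan complexes was estimated earlier, for another purpose, by Lubotzky and Meshulam [15]. The idea of looking for a factor 2 in groups of high rank was suggested to us by the work of Kamber and Varjú [11] on lifts from $SL_n(\mathbb Z/q\mathbb Z)$.

Let $R$ be the ring of formal power series $\sum_{i\ge0}a_i\tau^i$ with $a_i\in\mathbb F_{q^r}$, multiplied according to the rule $\tau a=a^q\tau$. The element $t=\tau^r$ is central. Put $U_j=1+\tau^jR$ and $U=U_1$. Then $U$ is a compact group, and each $U_j$ is an open normal subgroup of index $q^{r(j-1)}$. The group $U_j/U_{j+1}$ is isomorphic to the additive group of $\mathbb F_{q^r}$ and is central in $U/U_{j+1}$.

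The central subgroup $Z=1+t\mathbb F_q[[t]]$ is an abelian pro-2-group. Since $r$ is odd, the $r$-th power map is a continuous automorphism of $Z$, and we take $r$-th roots in $Z$.

For $c\in\mathbb F_{q^r}$, set

$$b_c=1-c\tau,\qquad g_c=(1-t)^{-1/r}\,b_c.$$

Let $\Sigma$ be the set of the $D$ elements of $\mathbb F_{q^r}$ that have norm 1 over $\mathbb F_q$. Let $\Lambda\subset U$ be the group generated by the $g_c$ with $c\in\Sigma$, and let $H_j=\Lambda/(\Lambda\cap U_j)$. Each $H_j$ is a finite 2-group.

We now state the result that we need from [17] and [18]. Let $\mathcal A$ be the division algebra generated over $\mathbb F_q(t)$ by $\mathbb F_{q^r}$ and $\tau$. Let $\Gamma$ be the subgroup of $\mathcal A^\times/\mathbb F_q(t)^\times$ generated by the $b_c$ with $c\in\Sigma$. Put $\xi=t/(1-t)$. In the basis of $\mathcal A$ fixed in [18], the elements of $\Gamma$ act by conjugation as matrices over $\mathbb F_q[\xi]$. Let $\Gamma_i$ be the kernel of reduction modulo $\xi^i$. Call a character of $\Gamma/\Gamma_i$ a *type character* if it takes the same value $\zeta$, with $\zeta^r=1$, at all the generators $b_c$.

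**Theorem 7.** (Lubotzky, Samuels and Vishne [17], [18]) *Let $i\ge1$. On the complex functions on $\Gamma/\Gamma_i$ that are orthogonal to all type characters, the operator $(Bf)(\gamma)=\sum_{c\in\Sigma}f(\gamma b_c)$ has norm at most $rq^{(r-1)/2}$.* ∎

We explain how this is read from those papers, using the numbering of their arXiv versions. The symbols $d$, $z$ and $y$ of [18] are our $r$, $\tau^{-1}$ and $1/\xi$. By [18, Propositions 4.3 and 4.8], $\Gamma$ acts simply transitively on the vertices of the building of $PGL_r(\mathbb F_q((y)))$, and $B$ is the Hecke operator $A_1$, which is normal. By [18, Definition 4.7 and Proposition 4.8], $\Gamma_i$ is the principal congruence subgroup of level $(1/y)^i$.

The algebra is ramified exactly at $1/y$ and $1+y$, and remains a division algebra at both places [18, Proposition 3.1]. The level is prime to $1+y$, so the quotient complex is Ramanujan by [17, Theorem 1.3(a)]. Its trivial eigenvectors are the type characters. By [17, Theorem 2.11], every other eigenvalue of $A_1$ is $q^{(r-1)/2}$ times a sum of $r$ numbers of modulus one. The proof in [17] rests on Lafforgue's theorem [13] and on the global Jacquet–Langlands correspondence in positive characteristic. The latter was assumed in [17] and has since been established in [4].

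**Lemma 8.** *For every $j\ge1$, the operator $(Af)(h)=\sum_{c\in\Sigma}f(hg_c)$ has norm at most $rq^{(r-1)/2}$ on the functions on $H_j$ with zero sum.*

**Proof.** The completion of $\mathcal A$ at $t=0$ is the division algebra $R[\tau^{-1}]$, with centre $\mathbb F_q((t))$. Its reduced norm $\operatorname{Nrd}$ maps $U$ continuously into $Z$ and equals the $r$-th power on $Z$. We have $\operatorname{Nrd}(b_1)=1-t$ by [18, Proposition 4.1]. The same holds for every $b_c$ with $c\in\Sigma$, since these are conjugate to $b_1$ by Hilbert's Theorem 90. Hence

$$\psi(u)=\operatorname{Nrd}(u)^{-1/r}\,u$$

is a continuous homomorphism $U\to U$ that is trivial on $Z$ and sends $b_c$ to $g_c$ for $c\in\Sigma$. It therefore induces a surjection $\Gamma\to\Lambda$.

Let $Y_i$ be the set of those $u\in U$ whose conjugation matrix differs from the identity by a matrix over $t^i\mathbb F_q[[t]]$. The sets $Y_i$ are closed and decreasing, and their intersection is $Z$. The set $\psi^{-1}(U_j)$ is open and contains $Z$. By compactness, it contains some $Y_i$. For this $i$, we obtain a surjection $\Gamma/\Gamma_i\to H_j$ that sends $b_c$ to $g_c$.

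Let $f$ be a function on $H_j$ with zero sum, and lift it to $\Gamma/\Gamma_i$. The lift is orthogonal to the constant character. Any other type character has odd order greater than one, so it does not factor through the 2-group $H_j$. It is then nontrivial on the kernel of the surjection, and hence orthogonal to every lifted function. Theorem 7 applies to the lift and gives the claim. ∎

The next lemma is a twisted form of the degree argument of Bose and Chowla [5]. It uses only $m$ coefficients to control a word with $2m$ letters, and this is the source of the factor 2.

**Lemma 9.** *Let $\gamma=g_{a_1}g_{c_1}^{-1}\cdots g_{a_m}g_{c_m}^{-1}$. If $\gamma\in U_{m+1}$, then $\gamma=1$.*

**Proof.** The central factors cancel, so we may replace each $g$ by $b$. We claim that for any $a,c\in\mathbb F_{q^r}$ there are $a',c'$ with

$$b_ab_c^{-1}=b_{c'}^{-1}b_{a'}\tag{7}$$

(compare [18, Remark 5.1]). This is clear if $a=c$. Otherwise, put $\kappa=(c-a)^{1-q}$, $a'=\kappa a^q$ and $c'=\kappa c^q$. Then $c'+a=a'+c$ and $c'a^q=a'c^q$. Hence $b_{c'}b_a=b_{a'}b_c$, which is (7).

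Using (7) repeatedly, we move all inverses to the left. We obtain $\gamma=P_1^{-1}P_2$, where $P_1$ and $P_2$ are products of $m$ factors of the form $b_c$. The difference $P_2-P_1=P_1(\gamma-1)$ is a polynomial in $\tau$ of degree at most $m$, and it lies in $\tau^{m+1}R$. So it is zero. ∎

**Proof of Theorem 6.** In characteristic 2 we have $g_1^{2^i}-1=(g_1-1)^{2^i}$, which is a nonzero element of $\tau^{2^i}R$. Hence $\Lambda\cap U_\ell\ne\{1\}$. Let $M\ge\ell$ be the largest integer such that $\Lambda\cap U_\ell\subset U_M$, and choose

$$\omega\in(\Lambda\cap U_M)\setminus U_{M+1}.$$

Set $H=H_{M+1}$. The image of $\omega$ in $H$ is central and has order two. We take the Cayley graph of $H$ with respect to the symmetric set

$$S=\{\omega\,g_ag_c^{-1}\mid a,c\in\Sigma,\ a\ne c\}.$$

Since $M\ge3$, we have

$$\omega\,g_ag_c^{-1}\equiv1+(c-a)\tau+(c-a)c^q\tau^2\pmod{\tau^3}.$$

The two coefficients determine $a$ and $c$. So $S$ consists of $D(D-1)$ distinct elements of $H$, none of which is the identity.

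(i) By the choice of $M$, we have $H_M=H_\ell$. Hence $|H|\le q^r|H_\ell|\le q^{r\ell}$.

(ii) Suppose that there is a cycle of odd length $m<\ell$. Since $\omega$ is a central involution in $H$, the cycle gives a word $\gamma$ as in Lemma 9 that equals $\omega$ in $H$. Then $\gamma\in U_M\subset U_{m+1}$, and so $\gamma=1$. This contradicts $\omega\notin U_{M+1}$.

(iii) Let $A$ be the operator of Lemma 8 on $H$, and let $T$ be translation by $\omega$. The adjacency operator of the graph is $T(AA^*-DI)$. On the functions with zero sum, $T$ is an isometry, and the spectrum of $AA^*$ lies in $[0,\mu]$ by Lemma 8. Since $0\le D\le\mu$, the adjacency operator has norm at most $\mu$ there. ∎

## 4. The worst case of the polyhedral bound

We now put the two preceding sections together.

**Proof of Theorem 2.** For the lower bound, let $n$ be large. Let $r\ge3$ be the least odd integer with $2^r/r^2\ge\ln n$, and let $\ell=\lfloor(\log_2n)/r\rfloor$. Then

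$$r\ln2=\ln\ln n+2\ln\ln\ln n+O(1),\qquad\frac1\ell=\frac{r\ln2+o(1)}{\ln n}.$$

The graph $G$ of Theorem 6 with $q=2$ has at most $n$ vertices. By (2), (3) and (6),

$$\frac{\sigma(G)}{\varphi(G)}\ge\frac{2(1-1/\ell)}{1+r^22^{-r}}\ge2-\frac2\ell-\frac2{\ln n},$$

which is the required bound.

For the upper bound, set

$$\varepsilon=\frac{\ln\ln n-2\ln\ln\ln n-5}{\ln n},\qquad\eta=\frac1{\ln\ln n}.$$

We show that $\sigma(G)/mc(G)\le2(1-\varepsilon)$ for every weighted graph $G$ with at most $n$ vertices, provided that $n$ is large. If $\sigma(G)\le(1-\varepsilon)w(E)$, this follows from $mc(G)\ge\frac12w(E)$. Otherwise we apply Theorem 5 with $m=n$. We have

$$\frac{\varepsilon\ln(4n)}{1-2\eta}=\ln\ln n-2\ln\ln\ln n-3+o(1),$$

and therefore

$$\Delta\ge\Bigl(\frac{\exp(3)}{2\pi}-1-o(1)\Bigr)\frac{(\ln\ln n)^2}{\ln n}\ge4\varepsilon.$$

Thus $mc(G)\ge(\frac12+\varepsilon)w(E)$. Since $\sigma(G)\le w(E)$, the ratio is at most $2/(1+2\varepsilon)\le2(1-\varepsilon)$. ∎

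**Proof of Theorem 3.** Set $\eta=1/\ln(1/\varepsilon)$. We begin with the lower bounds. Fix $0<a<1$ and take $m=\lfloor N^a\rfloor$ in Theorem 5. Since $N^{-\varepsilon}=\varepsilon$, the first term of $\Delta$ is $\varepsilon^{a+o(1)}$, while the second is $\varepsilon^{1+o(1)}$. Hence, uniformly for $n\ge m$,

$$s(n,\varepsilon)\ge\varepsilon^{a+o(1)}\,\frac mn.$$

For $n=m$ this is the lower bound in (i). For $n\ge N$ it gives $s(n,\varepsilon)\ge N^{a-o(1)}/n$. As $a<1$ is arbitrary, the lower bound in (ii) follows.

For the upper bound in (i), let $\ell=\lceil1/\varepsilon\rceil$, and let $r$ be the largest odd integer with $2^r\le n^{1/\ell}$. Then $2^r=\varepsilon^{-a+o(1)}$. The graph of Theorem 6 with $q=2$ has at most $n$ vertices, and $\sigma\ge(1-\varepsilon)|E|$ by (3). Hence (2) and (6) give $s(n,\varepsilon)\le r^22^{-r}=\varepsilon^{a+o(1)}$.

For the upper bound in (ii), let $\ell=\lceil1/((1-\eta)\varepsilon)\rceil$, and let $r\ge3$ be the least odd integer with $r^22^{-r}\le\eta\varepsilon$. Then $n_1=2^{r\ell}$ satisfies $n_1=N^{1+o(1)}$. It is enough to prove $s(n,\varepsilon)\le n_1/n$, and this is trivial unless $n\ge n_1$.

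Let $G$ be the graph of Theorem 6 with $q=2$ and these values of $r$ and $\ell$. Let $W$ be its adjacency matrix, and let $h=\lfloor n/n_1\rfloor$. Replace each vertex of $G$ by a complete graph on $h$ vertices, whose edges we call *inner* and give weight $\mu$. Replace each edge of $G$ by a complete bipartite graph with unit weights. The resulting weighted graph $G'=(V',E')$ has at most $n$ vertices, each of weighted degree $kh+\mu(h-1)$.

Put $x_e=0$ on the inner edges and $x_e=1-1/\ell$ on the others. An odd cycle that contains an inner edge satisfies (1). An odd cycle without inner edges projects to an odd closed walk in $G$, so it has at least $\ell$ edges and satisfies (1) too. Hence

$$\frac{\sigma(G')}{w(E')}\ge\Bigl(1-\frac1\ell\Bigr)\frac k{k+\mu}\ge1-\frac1\ell-\frac\mu k\ge1-\varepsilon.$$

The weighted adjacency matrix of $G'$ is $(W+\mu I)\otimes J-\mu I$, where $J$ is the $h\times h$ all-ones matrix. Both factors of the tensor product are positive semidefinite, so no eigenvalue is below $-\mu$. By (2),

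$$\frac{mc(G')}{w(E')}-\frac12\le\frac\mu{2kh}\le\frac1{2h}\le\frac{n_1}n.\qquad∎$$

We finish with the application to the theta function. Let $\ell\ge3$ be odd. Alon and Kahale [2] proved that an $n$-vertex graph $G$ with no odd cycle of length at most $\ell$ satisfies

$$\vartheta(\overline G)\le1+(n-1)^{1/\ell}.$$

They also showed that, for fixed $\ell$, this is tight up to a constant factor. Theorem 6 gives a lower bound whose loss does not grow with $\ell$. For small $\ell$ we use the following variant of the constructions in [1], [2] and [12].

**Example.** Let $q$ be a power of 2, and let $\operatorname{Tr}$ be the trace from $\mathbb F_q$ to $\mathbb F_2$. Take the Cayley graph of $\mathbb F_q^\ell$ with respect to the $q(q-1)/2$ vectors

$$u\,(1,v,\dots,v^{\ell-1}),\qquad u,v\in\mathbb F_q,\quad\operatorname{Tr}(uv^\ell)=1.$$

Suppose that at most $\ell$ of these vectors, with repetitions allowed, sum to zero. By the Vandermonde determinant, the coefficients $u$ belonging to any one value of $v$ sum to zero. The trace condition shows that their number is even. So there is no odd cycle of length at most $\ell$.

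The characters correspond to the polynomials $P$ of degree less than $\ell$. The eigenvalue belonging to $P$ is

$$\frac q2\Bigl(\bigl|\{v\ne0\mid P(v)=0\}\bigr|-\bigl|\{v\ne0\mid P(v)=v^\ell\}\bigr|\Bigr)\ge-\frac{q\ell}2.\qquad∎$$

**Corollary 10.** *Let $\ell\ge3$ be odd, and suppose that $K=n^{1/\ell}\ge16$. Then there is a graph $G$ with at most $n$ vertices and no odd cycle of length at most $\ell$ such that*

$$\vartheta(\overline G)\ge\frac K{8\log_2^2K}.$$

**Proof.** By [14], a $k$-regular graph with no eigenvalue below $-\mu$ has $\vartheta(\overline G)\ge1+k/\mu$.

If $\ell<\log_2K$, use the Example with the largest power $q$ of 2 not exceeding $K$. It gives $\vartheta(\overline G)\ge(q-1)/\ell\ge K/(4\log_2K)$.

If $\ell\ge\log_2K$, then $n^{1/(\ell+1)}\ge K/2$. Let $r$ be the largest odd integer with $2^r\le K/2$. Then $r\ge3$ and $2^r>K/8$. Apply Theorem 6 with $q=2$ and with $\ell+1$ in place of $\ell$. The graph has at most $n$ vertices, and (6) gives $\vartheta(\overline G)\ge2^r/r^2\ge K/(8\log_2^2K)$. ∎

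The factor $r^2$ in Theorem 6 causes both the logarithms in Corollary 10 and the term $\ln\ln\ln n$ in the lower bound of Theorem 2. We do not know whether it can be avoided.

**Problem.** *Is $\rho(n)=2-(2\ln\ln n+O(1))/\ln n$?*
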